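# Almost exact perturbation bounds for banded linear equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a system $A_cx=b_c$ whose data vary independently within tolerances $\Delta,\delta$ satisfying $\varrho(|A_c^{-1}|\Delta)<1$. If $A_c$ and $\Delta$ have bounded bandwidth, or more generally their joint graph has bounded treewidth, then the exact componentwise bounds on the solution admit a fully polynomial approximation scheme. If moreover $\||A_c^{-1}|\Delta\|_\infty$ is bounded by a constant less than 1, then $O(n)$ arithmetic operations give all the bounds up to any fixed fraction of the largest width. For band systems, exact computation is NP-hard, and so is approximation when the spectral condition is weakened to nonsingularity of all perturbed matrices.

**Keywords:** Interval linear equations, band matrix, treewidth, interval hull, approximation scheme.

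---

Rohn's perturbation theorem [1] bounds the solutions of all *admissible* systems $Ax=b$, that is, those with $|A-A_c|\le\Delta$ and $|b-b_c|\le\delta$. It uses two approximate inverses, which exist precisely when $A_c$ is nonsingular and

$$\varrho(G)<1,\qquad G=|A_c^{-1}|\Delta \tag{1}$$

(see [2]). With exact inverses its bounds are attained for $A_c=I$, but already for band matrices they can be too wide by a factor exponential in $n$. We show that for band matrices hypothesis (1) alone suffices to come arbitrarily close to the exact bounds in polynomial time (Theorem 1). Under a norm condition, and with a normwise measure of accuracy, this takes linear time and no inverse is formed (Theorem 2). Theorem 3 shows what cannot be improved.

Notations: absolute values and inequalities are entrywise, $\varrho$ is the spectral radius, $\|\cdot\|$ is the maximum norm, $e_j$ is a unit vector and $e$ is the vector of ones. Under (1) we put $M=(I-G)^{-1}$ and $x_c=A_c^{-1}b_c$. The range of $x_i$ over all admissible systems is $[\underline x_i,\overline x_i]$, and $\omega_i=\overline x_i-\underline x_i$ is its width. Matrices are given by their nonzero entries, and $L$ is the bit length of a rational input.

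The graph of the system joins $i\ne j$ if $A_c$ or $\Delta$ has a nonzero entry at $(i,j)$ or $(j,i)$. The system has *treewidth* at most $w$ if there is a tree whose nodes carry sets (*bags*) of at most $w+1$ vertices, such that each vertex and each edge lies in some bag, and the nodes whose bags contain a given vertex form a subtree. For fixed $w$, such a tree with $O(n)$ nodes can be found in linear time [3]. A system of *bandwidth* $w$, in which $A_c$ and $\Delta$ vanish for $|i-j|>w$, has treewidth at most $w$. Constant factors in $O(\cdot)$ may depend on $w$.

**Theorem 1.** *For each fixed $w\ge1$ there is a deterministic algorithm which, given a rational system of treewidth at most $w$ satisfying (1) and a rational $\varepsilon\in(0,1]$, computes numbers $l_i\le u_i$ such that*

$$l_i-\varepsilon(u_i-l_i)\le\underline x_i\le l_i,\qquad u_i\le\overline x_i\le u_i+\varepsilon(u_i-l_i) \tag{2}$$

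*for each $i\in\{1,\dots,n\}$, together with admissible systems at which $l_i$ and $u_i$ are attained. It runs in time $O((L/\varepsilon)^{cw^2})$, where $c$ is an absolute constant.*

Thus every component is enclosed in an interval of width at most $(1+2\varepsilon)\omega_i$. Nothing is assumed about the conditioning or scaling of $A_c$, or about the distance of $\varrho(G)$ from 1.

**Proof.** We split the data recursively and keep, for each piece, a short list of perturbations that can stand in for all the others. Parts 1) and 2) set up the splitting. Parts 3)–5) show how to shorten a list, and part 6) gives the algorithm.

1\) Introduce an index $0$ and put

$$B=\begin{pmatrix}1&0\\-b_c&A_c\end{pmatrix},\qquad H=\begin{pmatrix}0&0\\ \delta&\Delta\end{pmatrix},\qquad C=B^{-1}.$$

The matrix $|C|H$ is block triangular with diagonal blocks $0$ and $G$, so its spectral radius is $\varrho(G)$. Admissible systems correspond to matrices $B-E$ with $|E|\le H$. These are nonsingular, and by continuity their determinants have the same sign. The solution $x(E)$, extended by $x_0=1$, is $(B-E)^{-1}e_0$. Hence

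$$\det(B-E+e_0e_i^T)=\det(B-E)\,(1+x_i(E)). \tag{3}$$

As a function of one entry of $E$, $x_i(E)$ is a quotient of affine functions with a nonvanishing denominator, so it is monotone. Therefore $\underline x_i$ and $\overline x_i$ are attained at matrices with $|E|=H$.

2\) Call a pair of indices a *position* if $B$ or $H$ is nonzero there, or if it is one of the pairs $(0,i)$. There are $O(n)$ positions. Add $0$ to every bag. By replicating nodes we obtain a tree with $O(n)$ nodes and degrees at most 3, in which each position is assigned to a node whose bag contains both its indices, and no node receives two positions. Let $t_i$ be the node of $(0,i)$. Note that $H_{0i}=0$.

We group the nodes into *clusters*, which are subtrees with at most three leaving edges. Single nodes are the clusters of level 0. In round $h=1,2,\dots$, contract the current clusters to obtain a tree with $N$ vertices and degrees at most 3. Stop if $N=1$. Otherwise at least $N/2$ vertices have degree at most 2, so at least $N/4$ edges have such an endpoint. Choose a maximal matching among these edges. It has at least $N/20$ members, since an edge meets at most four others. Unite each matched pair into a cluster of level $h$, which has at most $2+3-2=3$ leaving edges. The whole construction takes $O(n)$ time and produces $O(n(19/20)^h)$ clusters of level $h$.

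A *piece* is a cluster other than the whole tree, or the complement $S^c$ of such a cluster $S$. The complement is given the level of $S$, and is treated as a separate object even if it equals some cluster as a set. If a cluster $S$ arose from $S_1$ and $S_2$, then we have the disjoint unions

$$S=S_1\cup S_2,\qquad S_1^c=S^c\cup S_2,\qquad S_2^c=S^c\cup S_1. \tag{4}$$

These rules build all pieces from single nodes and the empty set. The construction of $\{t_i\}^c$ uses the clusters not containing $t_i$ and the complements of those containing it, each once. Any two of these pieces are nested or disjoint, and each node lies in at most two of them of any given level.

For a piece $S$, let $V$ and $W$ be the unions of the bags in $S$ and in $S^c$, respectively. An index lies in $V\cap W$ exactly when it lies in both end bags of one of the at most three edges between $S$ and $S^c$. Thus

$$|V\cap W|\le k:=3(w+2).$$

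Split $H=H_S+H_{S^c}$ according to the nodes to which the positions are assigned. The two terms are supported in $V\times V$ and $W\times W$. We identify a matrix supported in $W\times W$ with that block. A matrix $E$ with $|E|=H_S$ is called an *$S$-vertex*.

3\) Fix a piece $S$. We show that an $S$-vertex acts on the rest of the system through only $k^2$ numbers.

The rows of $B$ indexed by $V\setminus W$ are linearly independent and supported in $V$. They annihilate the columns of $C$ indexed by $W$. Hence the block $C_{VW}$ has rank at most $|V|-|V\setminus W|\le k$. The same holds for $C_{WV}$, by transposition. Write $C_{WV}=PP'$ and $C_{VW}=Q'Q$ with inner dimension $k$.

For an $S$-vertex $E$ we have $(B-E)^{-1}=C+C\tilde EC$, where $\tilde E=E+E(B-E)^{-1}E$ is supported in $V\times V$. Therefore

$$X(E):=\big((B-E)^{-1}\big)_{WW}=C_{WW}+P\,T(E)\,Q \tag{5}$$

with the $k\times k$ matrix $T(E)=P'\tilde E_{VV}Q'$. For any $F$ supported in $W\times W$, put

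$$d_F(E)=\frac{\det(B-E-F)}{\det(B-E)}=\det(I-X(E)F).$$

By (5), this is a polynomial in the entries of $T=T(E)$. Its degree is at most $k$: the matrix $PTQF$ has rank at most $k$, so replacing $T$ by $zT$ gives a polynomial of degree at most $k$ in $z$.

Let $q(E)\in\mathbb R^p$ be the vector of all monomials of degree at most $k$ in the entries of $T(E)$. Its length $p$ depends only on $w$. If $t_i\notin S$, then $e_0e_i^T$ is supported in $W\times W$. Applying the above to $F$ and to $F-e_0e_i^T$, and using (3), we obtain the following property.

**(A)** *If $|F|\le H_{S^c}$ and $t_i\notin S$, then $d_F(E)$ and $d_F(E)\,x_i(E+F)$ are linear functions of $q(E)$, and $d_F(E)>0$.*

4\) The denominator $d_F(E)$ can be extremely small when $\varrho(G)$ is close to 1. We use (1) to divide the $S$-vertices into polynomially many *classes*, independently of $F$, so that the following holds with $K=2^k$.

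**(B)** *If $E,E'$ belong to the same class and $|F|\le H_{S^c}$, then $d_F(E')\le K\,d_F(E)$.*

Let $Y$ be the $W\times W$ block of $(I-|C|H_S)^{-1}|C|$. We claim that

$$|X(E)|\le Y,\qquad \varrho(YH_{S^c})\le\varrho(G). \tag{6}$$

The first inequality follows from the Neumann series. For the second, take $\tau$ with $\varrho(G)<\tau<1$ and a vector $v>0$ with $|C|Hv\le\tau v$. Then

$$|C|H_{S^c}v\le\tau v-|C|H_Sv\le\tau(I-|C|H_S)v.$$

Multiplying by $(I-|C|H_S)^{-1}\ge0$ gives $YH_{S^c}v_W\le\tau v_W$. Hence $\varrho(YH_{S^c})\le\tau$, and (6) follows.

Put $\gamma=1/\|M\|$. Then $0<\gamma\le1-\varrho(G)$, so $(1+\gamma)\varrho(G)<1$. For each entry with $Y_{jj'}>0$, consider the two numbers

$$1\pm\frac{X(E)_{jj'}}{(1+\gamma)Y_{jj'}}\in[\gamma/2,\,2).$$

Put $E$ and $E'$ in the same class if each of these numbers lies in the same dyadic interval $[2^{-r},2^{1-r})$, $r\in\mathbb Z$, for both of them. Two numbers from one dyadic interval differ by less than either of them. Using both signs, we obtain for $E,E'$ in the same class

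$$|X(E')-X(E)|\le(1+\gamma)Y-|X(E)|. \tag{7}$$

At entries with $Y_{jj'}=0$, both sides of (7) vanish. Now consider

$$f(z)=\det\Big(I-\big(X(E)+z(X(E')-X(E))\big)F\Big).$$

For complex $z$ with $|z|\le1$, the matrix subtracted from $I$ is bounded in absolute value by $(1+\gamma)YH_{S^c}$, by (7). Its spectral radius is therefore less than 1, and $f(z)\ne0$. By (5), $f$ has degree at most $k$. Its zeros $z_j$ satisfy $|z_j|>1$, so

$$\frac{d_F(E')}{d_F(E)}=\frac{f(1)}{f(0)}=\prod_j\Big(1-\frac1{z_j}\Big)\le2^k.$$

This proves (B).

To count the classes we use a theorem of Warren [4], in the form given in [5]: for fixed $k$, any $N\ge1$ real polynomials of degree at most $k$ in $k^2$ variables take $O(N^{k^2})$ different sign vectors in $\{-1,0,1\}^N$. By (5), the class of $E$ is determined by the signs of $O(n^2\log(2/\gamma))$ affine functions of $T(E)$. So there are $O((n^2\log(2/\gamma))^{k^2})$ classes.

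5\) Let $\mathcal E$ be a finite family of $S$-vertices from one class, and let $0<\eta\le1$. We describe how to *thin* $\mathcal E$ with accuracy $\eta$.

Choose vectors $q_1,q_2,\dots$ from $q(\mathcal E)$ and linear forms $\psi_1,\psi_2,\dots$ as follows. While $q_1,\dots,q_{j-1}$ do not span $q(\mathcal E)$, take a form that vanishes on them but not on all of $q(\mathcal E)$. Let $q_j$ maximize its absolute value on $q(\mathcal E)$, and scale the form to obtain $\psi_j$ with $\psi_j(q_j)=1$. This stops after at most $p$ steps. The forms obtained are a basis of the dual of the span, and $|\psi_j|\le1$ on $q(\mathcal E)$.

Let $\varphi$ be any linear form. Write $\varphi=\sum_jc_j\psi_j$ on the span, and put $\mu=\max_{q(\mathcal E)}|\varphi|$. Evaluation at $q_j$ gives $|c_j|\le\mu+\sum_{j'<j}|c_{j'}|$, hence $\sum_j|c_j|\le2^p\mu$.

Divide $[-1,1]$ into $O(1/\eta)$ intervals of length at most $2^{-p}\eta$. Group together those $E\in\mathcal E$ for which each $\psi_j(q(E))$ falls into the same interval, and keep one representative of each group. There are obviously $O(\eta^{-p})$ groups. Since $\psi_j(q(E))$ is a polynomial of degree at most $k$ in $T(E)$, Warren's theorem improves this to $O(\eta^{-k^2})$.

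If $E'$ represents $E$, then $|\varphi(q(E))-\varphi(q(E'))|\le\eta\mu$ for every $\varphi$. Let $|F|\le H_{S^c}$ and $t_i\notin S$. By (A), we may choose $\varphi$ so that

$$\varphi(q(E''))=d_F(E'')\big(x_i(E''+F)-x_i(E'+F)\big)\qquad(E''\in\mathcal E).$$

This vanishes at $E''=E'$. Dividing by $d_F(E)$ and using (B), we obtain

$$|x_i(E+F)-x_i(E'+F)|\le K\eta\max_{E''\in\mathcal E}|x_i(E''+F)-x_i(E'+F)|. \tag{8}$$

Apart from the improved count of groups, this part has used only (A) and (B).

6\) The algorithm constructs a list of $S$-vertices for each piece $S$. The empty set has the list $\{0\}$. A single node has the list of all its vertices, of which there are at most two. For a piece formed by (4), take all sums of one member of each of the two lists, divide these sums into classes, and thin each class with accuracy

$$\eta=\varepsilon/(3Km),$$

where $m=O(n)$ is the number of pieces. The members of the list of $\{t_i\}^c$ satisfy $|E|=H$. Let $l_i$ and $u_i$ be the least and the greatest value of $x_i(E)$ on this list. These values are attained by construction.

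Start with a matrix $E^*$ such that $|E^*|=H$ and $x_i(E^*)=\overline x_i$. Go through the unions in the construction of $\{t_i\}^c$, each after its two constituents. When a piece $S$ is reached, the restrictions of the current matrix to its constituents belong to their lists. So its restriction to $S$ is one of the sums considered for $S$, and we replace it by its representative. Apply (8), with $F$ equal to the rest of the current matrix. It shows that the replacement changes $x_i$ by at most $K\eta\omega_i$.

The final matrix belongs to the list of $\{t_i\}^c$. Arguing in the same way for $\underline x_i$, we get

$$\overline x_i-u_i\le\varepsilon\omega_i/3,\qquad l_i-\underline x_i\le\varepsilon\omega_i/3.$$

Consequently $\omega_i\le3(u_i-l_i)$, and (2) follows.

Each list has $O((n^3\log(2/\gamma)/\varepsilon)^{k^2})$ members. Since $M$ results from two inversions of rational matrices, $\log(2/\gamma)$ is bounded by a polynomial in $L$. The nonzero entries of each listed $E$ are input numbers up to sign, and $X(E)$, $T(E)$ and $q(E)$ are computed afresh from $E$. The forms $\psi_j$ come from linear systems of bounded order. Thus bit lengths do not accumulate along the recursion, and the stated time bound follows. □

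The algorithm just described uses the inverses $C$ and $M$. The next one does not, and it verifies its own hypothesis. Here we count exact arithmetic operations and comparisons.

**Theorem 2.** *Fix $w$, $\varepsilon\in(0,1]$ and $\theta\in[0,1)$. For real data of treewidth at most $w$, each of the following can be done deterministically in $O(n)$ operations.*

*(a) Given a nonsingular $A_c$ and a vector $v\ge0$, compute $g$ with*

$$(1-\varepsilon)|A_c^{-1}|v\le g\le|A_c^{-1}|v.$$

*(b) Given $A_c,\Delta,b_c,\delta$, either report correctly that $A_c$ is singular or $\|G\|>\theta$, or verify (1) and compute $l\le u$ with*

$$l-\varepsilon\|u-l\|e\le\underline x\le l,\qquad u\le\overline x\le u+\varepsilon\|u-l\|e.$$

*For fixed $w$, the constant in $O(n)$ is polynomial in $1/\varepsilon$ and $1/(1-\theta)$.*

**Proof.** We keep the pieces and notations of the preceding proof. In parts 1)–3) we assume that $A_c$ is nonsingular and $\varrho(G)\le\theta$.

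1\) First we show that a single class now suffices. For any $S$-vertices $E,E'$ and any $|F|\le H_{S^c}$, we have $d_F(E')/d_F(E)=\det(I-J)$, where

$$J=(I-X(E)F)^{-1}(X(E')-X(E))F.$$

By (5), $J$ has rank at most $k$. By (6), $|J|\le2(I-Z)^{-1}Z$, where $Z=YH_{S^c}$ and $\varrho(Z)\le\theta$. Hence $\varrho(J)\le2\theta/(1-\theta)$. So (B) holds for all pairs of $S$-vertices with

$$K=\big((1+\theta)/(1-\theta)\big)^k.$$

2\) Next we replace $q(E)$ by a vector that can be updated in $O(1)$ operations. Consider the exterior algebra with generators $\xi_j,\zeta_j$, $0\le j\le n$. Each element has a unique form $a_0+\xi_ja_1+\zeta_ja_2+\xi_j\zeta_ja_3$ with $a_0,\dots,a_3$ free of $\xi_j,\zeta_j$. Let $\pi_j$ map this element to $a_3$. The maps $\pi_j$ commute with each other, and $\pi_j$ commutes with multiplication by even elements free of $\xi_j,\zeta_j$.

For a matrix $D$ supported on the positions and a set $S$ of nodes, with $V,W$ defined as before, put

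$$\sigma_S(D)=\Big(\prod_{j\in V\setminus W}\pi_j\Big)\prod_{(j,j')\text{ assigned to }S}(1+D_{jj'}\xi_j\zeta_{j'}).$$

The factors $1+D_{jj'}\xi_j\zeta_{j'}$ are even, so their order does not matter. For a piece $S$, the element $\sigma_S(D)$ involves only indices from $\partial S:=V\cap W$, so it has at most $4^k$ coordinates.

Let $S$ be the disjoint union of $S_1$ and $S_2$. An index eliminated in $\sigma_{S_1}$ occurs in no bag outside $S_1$, and likewise for $S_2$. Therefore

$$\sigma_S(D)=\Big(\prod_{j\in(\partial S_1\cup\partial S_2)\setminus\partial S}\pi_j\Big)\big(\sigma_{S_1}(D)\,\sigma_{S_2}(D)\big). \tag{9}$$

For the whole tree, the Leibniz formula gives $\sigma(D)=\det D$. By (9), $\det D$ is thus a bilinear function of $\sigma_S(D)$ and $\sigma_{S^c}(D)$, each of which depends only on the entries assigned to its own side. Together with (3), this shows that (A) holds for

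$$q(E)=\sigma_S(B-E)/\det(B-E),\qquad p=4^k.$$

We first compute $\sigma_S(B)$ for all pieces by (4) and (9). This takes $O(n)$ operations and also gives $\det B=\det A_c$. We then store each list member $E$ only through $\sigma_S(B-E)$. Forming the sum of two members costs $O(1)$ operations by (9). So does computing $\det(B-E)$ from $\sigma_S(B-E)$ and $\sigma_{S^c}(B)$. For $S=\{t_i\}^c$, so does computing $x_i(E)$ from (3).

3\) Run the algorithm of Theorem 1 with one class and the new $q$, thinning the pieces of level $h$ with accuracy $\eta_h=\eta/(h+1)^2$. Their lists have $O(\eta_h^{-p})$ members. The three unions (4) belonging to a cluster of level $h$ involve only levels at most $h$. They therefore cost $O(((h+1)/\eta)^{c'})$ operations, where $c'$ depends only on $w$. The total cost is

$$O\Big(\sum_{h\ge0}n\,(19/20)^h\big((h+1)/\eta\big)^{c'}\Big)=O(n\eta^{-c'}).$$

To estimate the error, put $s=|A_c^{-1}|(\Delta|x_c|+\delta)$. Every admissible system satisfies $|A^{-1}|\le M|A_c^{-1}|$ and

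$$x-x_c=A_c^{-1}\big((A_c-A)x_c+b-b_c\big)+A_c^{-1}(A_c-A)(x-x_c). \tag{10}$$

Hence $|x|\le\hat x:=|x_c|+Ms$. Put $\hat x_0=1$ and fix $i$. For $j\ge1$, the derivative of $x_i$ with respect to $E_{jj'}$ is $(A^{-1})_{ij}x_{j'}$. So changing this entry within its tolerance changes $x_i$ by at most $2\beta_{jj'}$, where

$$\beta_{jj'}=(M|A_c^{-1}|)_{ij}H_{jj'}\hat x_{j'},\qquad \sum_{j,j'}\beta_{jj'}=\big(M(s+GMs)\big)_i=(M^2s)_i.$$

The maximum in (8) is therefore at most twice the sum of the $\beta_{jj'}$ over the positions assigned to $S$.

In the replacement argument for $x_i$, each position lies in at most two pieces of each level. Since $4\sum_h\eta_h\le7\eta$, that argument now gives

$$0\le\overline x-u\le7K\eta M^2s,\qquad 0\le l-\underline x\le7K\eta M^2s. \tag{11}$$

4\) To prove (a), take $\Delta=0$, $b_c=0$, $\delta=v$ and $\theta=0$. Then $K=1$, $M=I$ and $\overline x=s=|A_c^{-1}|v$. By (11), it suffices to take $\eta=\varepsilon/7$ and $g=u$.

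To prove (b), compute $\det A_c$ and stop if it is zero. Apply (a) to $v=\Delta e$ with accuracy $(1-\theta)/2$. If $\|g\|>\theta$, then $\|G\|>\theta$, and we stop. Otherwise

$$\|G\|\le\theta':=2\theta/(1+\theta)<1.$$

This verifies (1), and parts 1)–3) apply with $\theta'$ in place of $\theta$.

For each $i$, some admissible system makes the $i$th entry of the first term on the right of (10) equal to $s_i$. Since $|x-x_c|\le\omega$, it follows that $s\le(I+G)\omega$. Hence $\|M^2s\|\le2\|\omega\|/(1-\theta')^2$. Choose $\eta=\varepsilon(1-\theta')^2/(42K)$. Then all errors in (11) are at most $\varepsilon\|\omega\|/3$. This implies $\|\omega\|\le3\|u-l\|$ and proves (b). □

We turn to the limits of Theorem 1. An *enclosure within a factor $\alpha$* consists of intervals that contain $[\underline x_i,\overline x_i]$ and have widths at most $\alpha\omega_i$. We call a system *triangular* if $A_c$ is unit lower triangular and $\Delta$ is strictly lower triangular. Such a system satisfies (1) with $\varrho(G)=0$. We use the exponential time hypothesis in the following equivalent form [6]: for some $\kappa>0$, 3-SAT with $\nu$ clauses cannot be decided in time $O(2^{\kappa\nu})$.

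**Theorem 3.** *(a) Computing the exact bounds is NP-hard for triangular systems of bandwidth 5. Unless P = NP, (2) cannot be achieved for these systems in time polynomial in $L$ and $\log(1/\varepsilon)$.*

*(b) For each fixed integer $d\ge1$, computing an enclosure within a factor $2^{n^d}$ is NP-hard for systems of bandwidth 6 in which all admissible matrices are nonsingular.*

*(c) Under the exponential time hypothesis there is $c_0>0$ such that, for each sufficiently large $w$, no algorithm computes an enclosure within a factor 2 for triangular systems of bandwidth $w$ in time $O(L^{c_0w})$.*

**Proof.** The notations introduced in this proof are local to it.

1\) Call vectors $a_1,\dots,a_m\in\mathbb Z^r$ *balanced* if $\sum_jy_ja_j=0$ for some $y\in\{-1,1\}^m$. For $r=1$, deciding this is the NP-complete partition problem [7]. Put $\Lambda=1+(\sum_j\|a_j\|_1)^2$. For $j=1,\dots,m$, introduce unknowns $c_j,g_j,h_j,s_j,f_j$ in this order, where $s_j\in\mathbb R^r$ and the others are scalars. Impose the equations

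$$c_j=c_{j-1},\quad g_j=y_jc_j,\quad h_j=\Lambda g_j-a_j^Ts_{j-1},\quad s_j=s_{j-1}+g_ja_j,\quad f_j=f_{j-1}+z_jh_j, \tag{12}$$

where $s_0=0$, $f_0=0$ and $c_0$ is given. The coefficients $y_j,z_j$ range over $[-1,1]$, and each occurs only once. So (12) is a triangular system of bandwidth $r+4$. Its solution has $f_m=c_0\Phi$, where

$$\Phi=\sum_jz_j\Big(\Lambda y_j-a_j^T\sum_{j'<j}y_{j'}a_{j'}\Big).$$

This bilinear form has a range $[-U,U]$, and its maximum is attained at sign vectors. By the choice of $\Lambda$, the best $z$ for a sign vector $y$ is $z=y$. Hence

$$U=U^*-\tfrac12\min_{y\in\{-1,1\}^m}\Big\|\sum_jy_ja_j\Big\|_2^2,\qquad U^*=m\Lambda+\tfrac12\sum_j\|a_j\|_2^2.$$

Thus $U=U^*$ in the balanced case, and $U\le U^*-1/2$ otherwise. Take $r=1$ and $c_0=1$. The exact bounds on $f_m$ distinguish the two cases, and so does (2) with $\varepsilon=1/(8U^*)$. This proves (a).

2\) Let $r=1$, $n=6m$ and $\tau=2^{-n^d-3}$. Append an unknown $t_j$ to the $j$th group, with equations $t_j=t_{j+1}$ for $j<m$ and $t_m=f_m$. Replace the first equation of (12) by $c_1=1+t_1/(U^*+\tau)$. The bandwidth is now 6. Since $|\Phi|<U^*+\tau$, every admissible system has a unique solution, and in it

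$$c_1=(U^*+\tau)/(U^*+\tau-\Phi).$$

In the balanced case, $c_1$ takes the values $1$ and $1+U^*/\tau$, so its range has width at least $8\cdot2^{n^d}U^*$. Otherwise $0<c_1\le4U^*$. An enclosure within a factor $2^{n^d}$ distinguishes the two cases, which proves (b).

3\) The standard reduction of 3-SAT to one-in-three satisfiability [8] multiplies the number of clauses by a constant. Take an instance of the latter problem with $\nu$ clauses, and encode true and false by $1$ and $-1$. Introduce one more sign variable, and require for each clause that its three literals and this variable sum to zero. Since all signs may be reversed simultaneously, these equations are solvable exactly when the instance is.

Their left sides are integers in $[-4,4]$. Divide the equations into $r$ groups of at most $\lceil\nu/r\rceil$, and add those in each group with weights $1,5,5^2,\dots$. Such a sum vanishes only if all its terms do. We obtain an equivalent balancing problem in $\mathbb Z^r$ with $m=O(\nu)$ and $U^*\le\nu^{O(1)}25^{\lceil\nu/r\rceil}$.

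Connect $t=2U^*$ independent copies of (12) in series. The first has $c_0=1$, and each later copy uses $f_m$ of its predecessor as $c_0$. The result is a triangular system of bandwidth $w=r+4$ whose last unknown has range $[-U^t,U^t]$. In the unbalanced case,

$$U^t\le(U^*)^t(1-1/t)^t<(U^*)^t/2.$$

So an enclosure within a factor 2 decides the instance.

The input length, and the time needed for the construction and the final comparison, are at most $\nu^{O(1)}2^{O(\nu/r)}$, with absolute constants in the exponents. For fixed $r$, an algorithm running in time $O(L^{c_0w})$ would therefore decide the instance in time $2^{O((c_0+1/r)\nu)}$ multiplied by a polynomial in $\nu$. For small $c_0$ and large $r$ this contradicts the hypothesis. □

The exponential overestimation mentioned at the beginning is seen on a small example. Starting from $c=1$, connect $t$ copies of

$$g_1=y_1c,\quad g_2=y_2c,\quad h_1=g_1+g_2,\quad h_2=g_1-g_2,\quad c'=z_1h_1+z_2h_2$$

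in series, with $y_1,y_2,z_1,z_2\in[-1,1]$. This system has bandwidth 3, and its last unknown has range $[-2^t,2^t]$. The bounds of [1] with exact inverses give $[-4^t,4^t]$. An example with overestimation by a factor 2 is due to Rohn [9].

Hansen's optimality result [10], [11] requires $A_c=I$ but allows a dense $\Delta$, so it neither contains Theorem 1 nor follows from it. For general matrices, exact computation is NP-hard under (1) [12], and without (1) so is computing an enclosure with bounded relative overestimation [13]. NP-hardness of exact computation for band matrices is also known, see [14], [15]. Theorem 3(a) records that it persists under (1). We know of no earlier polynomial method with a bounded componentwise overestimation factor for band systems under (1). The closest general result is the scheme of Bienstock and Muñoz [16] for polynomial optimization with bounded treewidth. It works with bounded variables and allows an additive violation of the constraints, and so it does not give (2).

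For tridiagonal matrices, Higham [17] computes $\|A_c^{-1}\|$ exactly in $O(n)$ operations. Theorem 2(a) gives this norm, and also the condition number $\||A_c^{-1}||A_c|\|$, to any fixed relative accuracy for every fixed bandwidth or treewidth. Verification methods for sparse systems usually rely on a lower bound for the smallest singular value [18], and do not approximate the exact bounds to a prescribed accuracy.

Several tools used above are borrowed. The shortening of lists in dynamic programming goes back to Ibarra and Kim [19]. The combination of linearization, normalization and a grid follows Agarwal, Har-Peled and Varadarajan [20]. The clusters are a variant of Frederickson's [21], and accuracies that vary with the level are familiar from merge-and-reduce constructions such as [22]. The low rank of blocks of the inverse of a band matrix is due to Asplund [23]. The exterior algebra formula for the determinant is classical, and the estimates derived from (10) are standard, see [24]. The step specific to the present problem is property (B), which combines (1) with low rank to control the denominators.

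Both algorithms use exact arithmetic and have very large constants, and we do not claim that they are practical. Under the exponential time hypothesis, the best exponent in Theorem 1 has order between $w$ and $w^2$. We have not determined it.
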